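# Reweighting Cannot Beat the Disjointedness Factor: Lower Bounds for Finite Sample-Based Local Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite sample-based explainers produce a local linear explanation at each point by refitting one reweighted dataset. Li, Nagarajan, Plumb and Talwalkar bounded their overfitting by a *disjointedness factor*, and noted that the bound can be trivial in high dimension. We show that the methods themselves fail at essentially the same sample size. First, for Gaussian neighborhoods and every non-degenerate data distribution, the disjointedness factor determines the sample complexity of the best *monotone* explainer up to a factor $e^{o(d)}$. This class includes regularized regression with arbitrary label-independent weights. Second, we construct convex models on which label-dependent weights fail too. For standard Gaussian data and neighborhoods of width $\sigma$, both failures persist up to the sample size $(1+\sigma^{-2})^{d/2}$, to leading order in the exponent.

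## 1 Introduction

A local explanation approximates a model $f$ near a source point $z$ by a simple function $g_z$. Methods such as MAPLE (Plumb et al., 2018) and RL-LIM (Yoon et al., 2019) obtain all their explanations from one sample $S=(x_1,\dots,x_m)$ from the data distribution $D$. For each $z$, they assign weights to the sample and run a weighted regression.

Li et al. (2021) asked how well such explanations generalize. They measured quality by *mirrored neighborhood fidelity* ($\mathsf{MNF}$). Their bound on the gap between test and train $\mathsf{MNF}$ scales with $\rho_S/\sqrt m$, where the disjointedness factor $\rho_S\in[1,\sqrt m]$ measures how little the neighborhoods of the sample points overlap. In dimension $d$, this ratio can stay near one until $m$ is exponential in $d$.

That could be a defect of the analysis. The bound is uniform over all explanation systems, and linear regression can extrapolate into regions that contain no data. A better kernel or regularizer might therefore succeed with far fewer samples. We rule this out with two results.

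Our first result, Theorem 1, concerns explainers whose fitted value at a sample point does not fall when that point's label is raised. Let $r(m)=\mathbb E[\rho_S]/\sqrt m$. Up to additive terms that vanish with $d$, for every $\eta\in(0,1]$,

$$
c\,\eta^2\,\underbrace{r\big(me^{2\eta d}\big)}_{\text{Complexity term}}\ \le\ \underbrace{\inf_{\text{monotone}}\ \sup_{|f|\le1}\ \mathbb E\big[\mathsf{MNF}(f,g)-\mathsf{MNF}^*(f)\big]}_{\text{Best achievable excess }\mathsf{MNF}}\ \le\ 2\,\underbrace{r\big(me^{-o(d)}\big)}_{\text{Complexity term}}.
$$

Here $\mathsf{MNF}^*(f)$ is the fidelity of the best linear explanations.

Our second result, Theorem 2, lets the weights depend on $f$ in any way, provided the intercept is unpenalized. For $f(x)=\|x\|^2$,

$$
\underbrace{\sqrt{\mathsf{MNF}(f,g)/\mathsf{MNF}^*(f)}}_{\text{Loss from reweighting}}\ \ge\ c\,(m^*/m)^{1/d}-3,
$$

where $\ln m^*$ is the mutual information between a target point and its source point. In both displays, $c$ depends only on a non-degeneracy parameter of the data.

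Our contributions are the following.

1. We prove a converse to the explanation generalization bound that holds for each non-degenerate distribution separately. The proof turns monotonicity into a lower bound through Gaussian integration by parts (Section 4).
2. We give a model whose faithful explanations typically lie below it at every sample point. No weighted fit with a free intercept can produce such explanations (Section 5).
3. For Gaussian data, we show that both obstructions last up to $m^*=(1+\sigma^{-2})^{d/2}$. The first already occurs for cubic classifiers, which a non-monotone method explains from $\tilde O(d^3)$ samples (Section 6).

## 2 Related Work

**Theory of local explanations.** The closest work is Li et al. (2021), from which we take $\mathsf{MNF}$, $\rho_S$ and the empirical $\mathsf{MNF}$ minimizer. Their results are upper bounds. Bhattacharjee and von Luxburg (2024) prove sample lower bounds for *auditing* explanations in terms of the mass of the local regions. Günther et al. (2025) study when an explanation is informative about the model, and Tan et al. (2023) trace the slow convergence of LIME to its weights. We know of no earlier lower bound that covers all ways of reweighting a shared sample.

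**Localized regression.** Minimax lower bounds (Stone, 1982) concern classes that no method can learn quickly. Our lower bounds also hold for models that are easy to learn, or known in advance. Zavatone-Veth and Pehlevan (2024) and Biroli and Mézard (2024) use the random energy model to analyze kernel smoothing and kernel density estimation with exponentially many samples. They treat given kernels and local averages, while we treat arbitrary weights and fits that extrapolate. The spherical cap calculation in Theorem 3 is standard and also appears in the first of these papers.

**Techniques.** Testing an approximation scheme on $\|x-z\|^2$ goes back to the theory of positive operators (Korovkin, 1953). Local linear regression is not a positive operator, so we use only the sensitivity of each fitted value to its own label, the quantity in Stein's (1981) risk estimate. Cai et al. (2023) also obtain lower bounds by evaluating a correlation with Stein's identity, under a privacy constraint. Appendix B uses likelihood ratio arguments of the kind found in Han and Verdú (1993) and Chatterjee and Diaconis (2018).

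## 3 Monotone and Anchored Explanations

Let $D$ be a distribution on $\mathbb R^d$, and let the mirrored neighborhood of $x$ be $\mathcal N(x,\sigma^2I)$, with density $p_x$. Draw a target point $X\sim D$ and then a source point $Z\sim\mathcal N(X,\sigma^2I)$. We write $q(z)=\mathbb E\,p_X(z)$ for the density of $Z$, and $\mathbb E_z$ for expectation over $X$ given $Z=z$.

An explanation system assigns an affine function $g_z$ to each $z$. Following Li et al. (2021), define

$$
\mathsf{MNF}(f,g)=\mathbb E\big(f(X)-g_Z(X)\big)^2,\qquad \rho_S=\int\sqrt{\frac1m\sum_{i=1}^m p_{x_i}(z)^2}\;dz .
$$

The best explanation $g_z^*$ is the least squares projection of $f$ onto affine functions under $\mathbb E_z$. Put $\mathsf{MNF}^*(f)=\mathsf{MNF}(f,g^*)$ and $\mathsf{Exc}_z=\mathbb E_z(g_z-g_z^*)^2$. The excess fidelity is

$$
\mathsf{Exc}(f,g)=\mathsf{MNF}(f,g)-\mathsf{MNF}^*(f)=\mathbb E\,\mathsf{Exc}_Z .
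$$

We need the data to vary in every direction within a neighborhood, so that every coefficient of an explanation affects its fidelity.

**Definition 3.1 (Regular data).** $D$ is *$\lambda$-regular*, for $\lambda>0$, if $\operatorname{Cov}(X\mid Z=z)\succeq\lambda\sigma^2I$ for all $z$.

For example, add $\mathcal N(0,\tau^2I)$ noise to an arbitrary distribution. Each conditional law is then a mixture of Gaussians with covariance $\frac{\tau^2\sigma^2}{\tau^2+\sigma^2}I$, so we may take $\lambda=\tau^2/(\tau^2+\sigma^2)$.

An *explainer* is a measurable map from a sample $S$, labels $y_1,\dots,y_m$ and a source point $z$ to an affine function $g_z$. It is run with $y_i=f(x_i)$, and it may know $D$ and $\sigma$.

**Definition 3.2 (Monotone explainer).** An explainer is *monotone* if, for every $S$, $z$ and $i$, the value $g_z(x_i)$ is nondecreasing in $y_i$ when the other labels are fixed.

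**Definition 3.3 (Anchored explanations).** A system $g$ for $f$ is *anchored at $S$* if for every $z$ there is an $i$ with $g_z(x_i)\ge f(x_i)$.

**Understanding the two conditions.** Both follow from fitting a reweighted sample, as we show in Appendix A.

**Fact 3.1.** *Suppose $g_z$ minimizes, with a finite minimum,*

$$
\sum_{i=1}^m w_i(z)\,L\big(h(x_i)-y_i\big)+\operatorname{pen}_z(h)\tag{1}
$$

*over affine $h$. Here $w_i(z)\ge0$, the loss $L$ is strictly convex with its minimum at $0$, and $\operatorname{pen}_z$ takes values in $(-\infty,\infty]$.*

*(a) If the weights and penalty do not depend on the labels, and tie-breaking depends only on the set of minimizers, then the explainer is monotone.*

*(b) If the weights are not all zero and the penalty ignores the intercept, then $g$ is anchored at $S$, however the weights and penalty were chosen.*

Part (a) covers any kernel, bandwidth or metric chosen from unlabeled data, together with ridge, lasso or hard sparsity constraints. In particular, it covers the empirical $\mathsf{MNF}$ minimizer, which uses squared loss and $w_i(z)=p_{x_i}(z)$. Part (b) also covers supervised weights, such as those of MAPLE and RL-LIM.

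## 4 Disjointedness Characterizes Monotone Explainers

For $S\sim D^m$, define

$$
r(m)=\frac{\mathbb E\,\rho_S}{\sqrt m},\qquad \mathcal E(m)=\inf_{\text{monotone explainers}}\ \sup_{f:\mathbb R^d\to[-1,1]}\mathbb E_S\,\mathsf{Exc}(f,g).
$$

**Key technical challenge: ruling out extrapolation.** A typical target point lies at squared distance about $\sigma^2d$ from its source point. If $r(me^{2\eta d})$ is large, many source points have no sample point within squared distance $(1+\eta)\sigma^2d$ (Appendix B). This alone does not imply failure, because distant labels can determine the model. Monotonicity also places no direct restriction on $g_z$ at the target points.

We connect the two by drawing $f$ at random and correlating the coefficients of $g_z$ with an auxiliary Gaussian vector. Let $\psi(x)\in\mathbb R^{d+1}$ list a basis of the affine functions, and put

$$
M_z=\mathbb E_z[\psi\psi^\top],\qquad \ell_z(x)=\psi(x)^\top M_z^{-1}\psi(x).
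$$

The *leverage* $\ell_z$ does not depend on the basis.

**Lemma 4.1.** *Fix $S$, $z$ and a monotone explainer, and let $D$ be regular. Let $F$ be a centered Gaussian field with continuous paths and variance $\varsigma(x)^2>0$. Let $V\in\mathbb R^{d+1}$ be centered and jointly Gaussian with $F$. Suppose that, for a scalar function $Q$,*

$$
\mathbb E[VF(x)]=Q(x)\psi(x)\ \text{ for all }x,\qquad Q(x_i)\le0\ \text{ for all }i .
$$

*Then, for $f=\operatorname{sign}F$,*

$$
\sqrt{2/\pi}\;\mathbb E_z\big[\ell_zQ/\varsigma\big]\ \le\ \big(\mathbb E\,V^\top M_z^{-1}V\big)^{1/2}\big(\mathbb E_F\,\mathsf{Exc}_z\big)^{1/2}.
$$

We choose $Q$ to be positive on typical target points and nonpositive on the sample. The correct coefficients then correlate positively with $V$, while those of a monotone explainer cannot. A single field, the sum of two stationary fields with different length scales, supplies such a $Q$ at every source point that is far from the sample.

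**Main result.** The lemma and the following theorem are proved in Appendix C.

**Theorem 1.** *Let $D$ be $\lambda$-regular, with any dimension $d$ and width $\sigma$.*

*(a) For every $\eta\in(0,1]$ and every integer $m_+\ge me^{2\eta d}$,*

$$
\mathcal E(m)\ \ge\ \frac{\lambda\eta^2}{1000}\,r(m_+)-\frac1{\sqrt d}.
$$

*The same bound holds if the $m$ sample points are selected in any way that does not depend on $f$.*

*(b) There is an absolute constant $C$ such that, for every positive integer $m_-\le me^{-4d^{2/3}}$,*

$$
\mathcal E(m)\ \le\ 2\,r(m_-)+\frac{C}{\lambda d^{1/3}}.
$$

*A regularized empirical $\mathsf{MNF}$ minimizer achieves this without knowing $D$.*

**Corollary 4.1.** *Consider a sequence of $\lambda$-regular problems with $\lambda$ fixed and $d\to\infty$, and sample sizes $m_d$. Then $\mathcal E(m_d')\to0$ for some $m_d'\le m_de^{o(d)}$ if and only if $r(m_d'')\to0$ for some $m_d''\le m_de^{o(d)}$.*

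*Proof.* Part (b) gives the "if" direction. For the converse, apply (a) with $\eta=(\mathcal E(m_d')+d^{-1/2})^{1/4}\to0$. This gives $r(\lceil m_d'e^{2\eta d}\rceil)\le1000\eta^2/\lambda\to0$. ∎

**Takeaway.** On any regular distribution, no label-independent choice of weights, regularizer or sample points improves the exponent predicted by $\rho_S$. The theorem also limits any algorithm-specific analysis of the empirical $\mathsf{MNF}$ minimizer. Its expected train $\mathsf{MNF}$ is at most $\mathsf{MNF}^*(f)$, so its expected gap between test and train $\mathsf{MNF}$ is at least its expected excess.

**Caveats.** The characterization leaves a factor $e^{o(d)}$ undetermined, and with our constants it is informative only for large $d$. We use unrestricted affine explanations, as in the experiments of Li et al. Their theorem assumes bounded explanations, so we prove (b) directly.

## 5 Label-Dependent Weights

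Weights that depend on the labels can break monotonicity. The resulting explanations are still anchored when the intercept is free, and this is enough for a lower bound. Let $m^*=e^{I(X;Z)}$, where $I(X;Z)$ is the mutual information in nats.

**Theorem 2.** *Let $D$ be $\lambda$-regular with a finite second moment, and let $f(x)=\|x\|^2$. Then $\mathsf{MNF}^*(f)\le2\sigma^4d$. For any $m$ points $S$ and any $g$ anchored at $S$,*

$$
\mathsf{MNF}(f,g)\ \ge\ 2\sigma^4d\,\Big(\sqrt{\lambda/2}\,\big(m^*/m\big)^{1/d}-3\Big)_+^2 .
$$

**Understanding the bound.** A good explanation of this model is close to a slightly raised tangent plane. It exceeds $f$ only on a small ball near $z$. When $m$ is much smaller than $m^*$, that ball typically contains no sample point. A weighted regression cannot return such a plane, since raising the intercept would improve the fit at every sample point.

**Takeaway.** The model is fixed, and the weights may be chosen with full knowledge of $f$ and $D$. The obstruction is that no weighting produces the faithful explanation, so a better procedure for learning weights cannot help.

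**Caveats.** For general data, Theorem 2 shows that a constant approximation ratio requires $m\ge m^*e^{-O(d)}$. This is useful when $I(X;Z)/d$ is large, that is, for narrow neighborhoods. The next section removes the loss in the exponent for Gaussian data.

## 6 Exact Exponents for Gaussian Data

Let $D=\mathcal N(0,I)$, fix $\sigma$, and let $d\to\infty$. Put $v=\sigma^2/(1+\sigma^2)$. Then $D$ is $(1-v)$-regular and

$$
m^*=v^{-d/2}=(1+\sigma^{-2})^{d/2}.
$$

For each fixed $\eta>0$, Appendix B shows that $r(m)\to1$ if $m\le m^*e^{-\eta d}$, and $r(m)\to0$ if $m\ge m^*e^{\eta d}$. By Theorem 1, $m^*$ is also the threshold for monotone explainers.

**The hard models can be easy to learn.** The lower bound persists when the labels contain ample information.

**Proposition 6.1.** *Fix $\eta\in(0,1]$. There is $c=c(\sigma,\eta)>0$ such that, for large $d$ and $m\le m^*e^{-2\eta d}$, every monotone explainer has $\mathbb E_S\mathsf{Exc}(f,g)\ge c$ for some $f$ that is the sign of a cubic polynomial. An unrestricted explainer achieves $\mathbb E_S\mathsf{Exc}(f,g)=O(d^3\log(2m)/m)$ for all such $f$.*

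**Label-dependent weights fail up to the same threshold.** It suffices to flatten the bottom of the model in Theorem 2.

**Theorem 3.** *Let $f(x)=\max\{\|x\|^2,\ d-d^{2/3}\}$. Fix $\omega\in(v,1)$ and put*

$$
\kappa=2\sqrt{1-v}\,\big(\sqrt{1-v}-\sqrt{1-\omega}\big)>0 .
$$

*Uniformly over all sets $S$ of at most $\omega^{-d/2}$ points and all $g$ anchored at $S$,*

$$
\frac{\mathsf{MNF}(f,g)}{\mathsf{MNF}^*(f)}\ \ge\ 1+\frac{\kappa^2}{2v(v+\kappa)}-o(1).
$$

*For an i.i.d. sample of size $\lfloor\omega^{-d/2}\rfloor$, some anchored system attains this ratio in expectation, up to $o(1)$.*

The ratio exceeds one at every exponential sample size below $m^*$. For $m=e^{o(d)}$, letting $\omega\to1$ gives the lower bound $1+2/(\sigma^2(2+\sigma^2))$. At $\sigma=0.1$, for example, the best explanations leave about $10^{-4}$ of the variance of $f$ unexplained. With a subexponential sample, every weighted fit with a free intercept is asymptotically more than 100 times worse.

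## 7 Conclusion and Future Work

The disjointedness factor describes a limitation of reweighting itself. To improve its exponent, an explainer must give up monotonicity, for example by first learning a global surrogate, or it must query fresh points near each source point. Three questions remain: (1) whether Theorem 1 extends to other neighborhoods and to nonlinear explanations such as trees; (2) whether label-dependent weights fail up to the disjointedness threshold on every regular distribution; and (3) what the correct subexponential factor is.

## A More on Weighted Fits and Regular Data

### A.1 Proof of Fact 3.1

(a) Raise $y_i$ to $y_i'>y_i$, and let $a$ and $a'$ be the fitted values at $x_i$ before and after. If $w_i=0$, the objective is unchanged and $a=a'$. Otherwise, adding the two optimality inequalities gives

$$
L(a-y_i)-L(a-y_i')\le L(a'-y_i)-L(a'-y_i').
$$

By strict convexity, $b\mapsto L(b-y_i)-L(b-y_i')$ is strictly increasing. Hence $a\le a'$.

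(b) If $g_z(x_i)<f(x_i)$ for all $i$, then adding a small positive constant to $g_z$ strictly decreases (1). ∎

### A.2 Local coordinates

Given $z$, write

$$
u=\frac{x-z}{\sigma\sqrt d},\qquad s=\|u\|^2,\qquad \bar u=\mathbb E_zu,
$$

and let $s_i$ be the value of $s$ at $x_i$. Under the joint law of $(X,Z)$, the variable $d\cdot s$ is $\chi^2_d$, whatever $D$ is. In particular, the standard chi-squared bounds give

$$
\mathbb Es=1,\qquad \mathbb E(s-1)^2=\frac2d,\qquad \Pr(|s-1|>\epsilon)\le2e^{-d\epsilon^2/8}\quad(0<\epsilon\le1).\tag{2}
$$

Unless stated otherwise, the basis is $\psi=(1,u)$.

**Lemma A.1.** *If $D$ is $\lambda$-regular, then $\lambda\le1$, $\mathbb E\|\bar u\|^2\le1$, and the following hold.*

1. *$\mathbb E_z\ell_z=d+1$. Every affine $h$ satisfies $h(x)^2\le\ell_z(x)\,\mathbb E_zh^2$, and for each $x$ some nonzero $h$ gives equality.*
2. *$\ell_z(x)\le1+(d/\lambda)\|u-\bar u\|^2$ and $\operatorname{tr}M_z^{-1}\le1+(d\|\bar u\|^2+d^2)/\lambda$.*
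3. *$(\mathbb E\,\ell_Z(X)^2)^{1/2}\le5(d+1)/\lambda$.*

*Proof.* The conditional covariance $\Sigma_z$ of $u$ is at least $(\lambda/d)I$. Since $\mathbb E\operatorname{tr}\Sigma_Z+\mathbb E\|\bar u\|^2=\mathbb Es=1$, the first two claims follow.

For item 1, $\mathbb E_z\ell_z=\operatorname{tr}(M_z^{-1}M_z)$. The rest is Cauchy–Schwarz in the inner product defined by $M_z$.

Item 2 follows from block inversion, which gives

$$
\ell_z(x)=1+(u-\bar u)^\top\Sigma_z^{-1}(u-\bar u),\qquad \operatorname{tr}M_z^{-1}=1+\bar u^\top\Sigma_z^{-1}\bar u+\operatorname{tr}\Sigma_z^{-1}.
$$

For item 3, Jensen's inequality gives $\mathbb E\|u-\bar u\|^4\le16\,\mathbb Es^2\le16(1+1/d)^2$. By item 2, the $L^2$ norm of $\ell$ is at most $1+4(d+1)/\lambda$. ∎

## B More on the Disjointedness Factor

Define

$$
\iota(z)=-\ln\big((2\pi e\sigma^2)^{d/2}q(z)\big),\qquad T(a)=\Pr(\iota(Z)>a).
$$

The likelihood ratio $W=p_X(Z)/q(Z)$ satisfies $\ln W=\iota(Z)+d(1-s)/2$. Therefore $\mathbb E\,\iota(Z)=I(X;Z)$, and Chebyshev's inequality gives

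$$
\Pr\big(|\ln W-\iota(Z)|>t/2\big)\le2d/t^2.\tag{3}
$$

**Lemma B.1.** *For $t>0$, let $\epsilon(t)=2d/t^2+e^{-t/4}$. Then*

$$
T(\ln m+t)-\epsilon(t)\ \le\ r(m)\ \le\ T(\ln m-t)+\epsilon(t).
$$

*Proof.* Draw $Z$ independently of $S$ and set $W_i=p_{x_i}(Z)/q(Z)$. Then $r(m)=m^{-1}\mathbb E(\sum_iW_i^2)^{1/2}$. Also $\mathbb E[W_i\mid Z]=1$, and $\mathbb E[W_ih(W_i)]=\mathbb E\,h(W)$ for every $h\ge0$.

For any $a>0$,

$$
\Big(\sum_iW_i^2\Big)^{1/2}\le\sum_iW_i\mathbf 1\{W_i>a\}+\Big(a\sum_iW_i\Big)^{1/2}.
$$

Thus $r(m)\le\Pr(W>a)+\sqrt{a/m}$. Taking $a=me^{-t/2}$ and using (3) gives the upper bound.

For the lower bound, use $(\sum_iW_i^2)^{1/2}\ge\sum_iW_i^2/\sum_jW_j$. By symmetry and Jensen's inequality conditional on $(x_1,Z)$,

$$
r(m)\ge\mathbb E\frac{W_1^2}{W_1+m}=\mathbb E\frac{W}{W+m}\ge\Pr\big(W>me^{t/2}\big)-e^{-t/2}.
$$

Now apply (3) again. ∎

**Lemma B.2.** *For any $m$ points and any $\eta>0$, the set $\Omega=\{z:\ s_i\ge1+\eta\text{ for all }i\}$ satisfies*

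$$
\Pr(Z\in\Omega)\ge T(\ln m+\eta d)-e^{-\eta d/2}.
$$

*Proof.* A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. So the complement of $\Omega$ has volume at most $m(2\pi e\sigma^2(1+\eta))^{d/2}$. Where $\iota>\ln m+\eta d$, the density $q$ is at most $(2\pi e\sigma^2)^{-d/2}e^{-\eta d}/m$. The intersection of these two sets therefore has probability at most $(1+\eta)^{d/2}e^{-\eta d}\le e^{-\eta d/2}$. ∎

For $D=\mathcal N(0,I)$, direct substitution gives

$$
\iota(Z)=\frac d2\ln(1+\sigma^{-2})+\frac12\Big(\frac{\|Z\|^2}{1+\sigma^2}-d\Big).\tag{4}
$$

The second term has mean zero and variance $d/2$. Together with Lemma B.1, this proves the claims about $m^*$ and $r(m)$ in Section 6.

## C Proofs

### C.1 Proof of Lemma 4.1

For labels $y\in\{-1,1\}^m$, write the explainer's output as $\Theta(y)^\top\psi$. Extend $\Theta$ multilinearly to $[-1,1]^m$. Each partial derivative $\partial_i\Theta$ is an average of half-differences along edges in direction $i$. Monotonicity therefore gives $\psi(x_i)^\top\partial_i\Theta\ge0$ throughout the cube.

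Let $U_i=F(x_i)$ and $\Theta_\epsilon(U)=\Theta(\tanh(U_1/\epsilon),\dots,\tanh(U_m/\epsilon))$. This map is smooth and bounded, has bounded derivatives, and still satisfies $\psi(x_i)^\top\partial_i\Theta_\epsilon\ge0$. Gaussian integration by parts, which is valid for singular covariances too, gives

$$
\mathbb E\big[V^\top\Theta_\epsilon(U)\big]=\sum_i\mathbb E[VU_i]^\top\,\mathbb E[\partial_i\Theta_\epsilon(U)]=\sum_iQ(x_i)\,\mathbb E\big[\psi(x_i)^\top\partial_i\Theta_\epsilon(U)\big]\le0 .
$$

Each $U_i$ is nonzero almost surely. Letting $\epsilon\to0$, dominated convergence shows that the coefficient vector $\hat\theta$ of $g_z$ satisfies $\mathbb E[V^\top\hat\theta]\le0$.

The optimal coefficient vector is $\theta^*=M_z^{-1}\mathbb E_z[\psi f]$. Regressing $V$ on $F(x)$ gives

$$
\mathbb E[V\operatorname{sign}F(x)]=\sqrt{2/\pi}\;Q(x)\psi(x)/\varsigma(x).
$$

By Fubini's theorem,

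$$
\sqrt{2/\pi}\;\mathbb E_z[\ell_zQ/\varsigma]=\mathbb E[V^\top\theta^*]\le\mathbb E\big[V^\top(\theta^*-\hat\theta)\big].
$$

Since $\mathsf{Exc}_z=(\theta^*-\hat\theta)^\top M_z(\theta^*-\hat\theta)$, Cauchy–Schwarz completes the proof. ∎

### C.2 Proof of Theorem 1(a)

**The random model.** Let $F_1$ and $F_2$ be independent centered Gaussian fields with smooth paths and covariances

$$
\mathbb E[F_j(x)F_j(x')]=\exp\Big(-\frac{j\|x-x'\|^2}{2\sigma^2d}\Big).
$$

Put $F=F_1+F_2$, so that $\varsigma=\sqrt2$, and let $f=\operatorname{sign}F$. The law of $f$ depends on neither $S$ nor $z$.

Fix any $m$ points. Let $\Omega$ be as in Lemma B.2 and put $\alpha=\Pr(Z\in\Omega)$.

**The auxiliary vector.** For $z\in\Omega$, let $V_j=(F_j,\ j^{-1}\nabla_uF_j)$, evaluated at $x=z$. Differentiating the covariance gives

$$
\mathbb E[V_jF_j(x)]=e^{-js/2}\psi(x),\qquad \operatorname{Cov}(V_j)=\operatorname{diag}(1,j^{-1}I)\preceq I .
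$$

Set $\beta=e^{-(1+\eta)/2}$ and $V=V_2-\beta V_1$. Then $\operatorname{Cov}(V)\preceq(1+1/e)I$, and $\mathbb E[VF(x)]=Q\psi(x)$ with

$$
Q=e^{-s/2}\big(e^{-s/2}-\beta\big).
$$

We have $Q\le0$ when $s\ge1+\eta$, and hence at every sample point. As a function of $s\ge0$, $Q$ is 1-Lipschitz. At $s=1$ it equals $e^{-1}(1-e^{-\eta/2})\ge\eta/7$. Thus $Q\ge\eta/7-|s-1|$.

**Averaging over source points.** Integrate Lemma 4.1 over $z\in\Omega$ and apply Cauchy–Schwarz:

$$
\pi^{-1/2}\,\mathbb E[\mathbf 1_\Omega\,\ell Q]\le\Big((1+1/e)\,\mathbb E\big[\mathbf 1_\Omega\operatorname{tr}M_Z^{-1}\big]\Big)^{1/2}\big(\mathbb E_F\mathsf{Exc}\big)^{1/2}.\tag{5}
$$

Lemma A.1 and (2) give

$$
\mathbb E[\mathbf 1_\Omega\,\ell Q]\ge(d+1)\Big(\frac{\eta\alpha}7-\frac{5\sqrt2}{\lambda\sqrt d}\Big),\qquad \mathbb E\big[\mathbf 1_\Omega\operatorname{tr}M_Z^{-1}\big]\le\frac{(d+1)^2}\lambda\Big(\alpha+\frac1d\Big).
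$$

Suppose $\lambda\eta\alpha\sqrt d\ge100$. Then the first bracket is at least $\eta\alpha/14$ and the second is at most $1.01\alpha$. By (5),

$$
\mathbb E_F\mathsf{Exc}\ge\frac{\lambda\eta^2\alpha}{196\pi(1+1/e)(1.01)}\ge\frac{\lambda\eta^2\alpha}{1000}.
$$

Otherwise, $\lambda\eta^2\alpha/1000<1/(10\sqrt d)$. In both cases,

$$
\mathbb E_F\mathsf{Exc}\ge\frac{\lambda\eta^2\alpha}{1000}-\frac1{10\sqrt d}.\tag{6}
$$

**Returning to $\rho_S$.** Apply Lemma B.2, and then Lemma B.1 at sample size $m_+$ with $t=\eta d$:

$$
\alpha\ge T(\ln m_+-\eta d)-e^{-\eta d/2}\ge r(m_+)-\frac2{\eta^2d}-2e^{-\eta d/4}\ge r(m_+)-\frac{10}{\eta^2d}.
$$

Substituting into (6) gives the claimed bound on $\mathbb E_F\mathsf{Exc}$ for every $S$. Average over any law of $S$ that is independent of $F$, and exchange the two expectations. The supremum over $f$ is at least this average. ∎

### C.3 Proof of Theorem 1(b)

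**The explainer.** Let $t=d^{2/3}$ and $w_i=e^{d(1-s_i)/2}=(2\pi e\sigma^2)^{d/2}p_{x_i}(z)$. Output $g_z=\hat\theta^\top\psi$, where

$$
\hat\theta=\arg\min_{\|\theta\|\le d^2}\ \hat J(\theta)+e^{2t}\|\theta\|^2,\qquad \hat J(\theta)=\sum_iw_i\big(f(x_i)-\theta^\top\psi(x_i)\big)^2 .
$$

This explainer is monotone by Fact 3.1. Put $n=n(z)=me^{-\iota(z)}$ and $J(\theta)=\mathbb E_z(f-\theta^\top\psi)^2$. For every integrable $h$ we have $\mathbb E_S\sum_iw_ih(x_i)=n\,\mathbb E_zh$. In particular, $\mathbb E_S\hat J=nJ$.

**Uniform deviation.** Let $\Delta=\sup_{\|\theta\|\le d^2}|\hat J(\theta)-nJ(\theta)|$. With $\phi=(f,1,u)$, we have $\|\phi\|^2\le2+s$ and

$$
\Delta\le2d^4\,\Big\|\sum_iw_i\phi(x_i)\phi(x_i)^\top-n\,\mathbb E_z[\phi\phi^\top]\Big\|_{\mathrm F}.
$$

Split both terms according to the event $H=\{|s-1|\le d^{-1/3}\}$. On $H$, the weight is at most $e^{t/2}$ and $\|\phi\|^2\le4$. By independence, this part has expected squared norm at most $16ne^{t/2}$. The remaining part has expected norm at most $2n\xi(z)$, where $\xi(z)=\mathbb E_z[(2+s)\mathbf 1_{H^c}]$. Hence, whenever $n\ge e^t$,

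$$
\mathbb E_S\Delta/n\le\delta(z):=8d^4e^{-t/4}+4d^4\xi(z).
$$

By Cauchy–Schwarz and (2), $\mathbb E\,\xi(Z)=O(e^{-d^{1/3}/16})$. So $\mathbb E\,\delta(Z)=O(1/d)$, with an absolute constant.

**Three estimates.** We use $\mathbb E_z(g_z^*)^2\le\mathbb E_zf^2\le1$.

- If $n<e^t$, comparison with $\theta=0$ gives $e^{2t}\|\hat\theta\|^2\le\sum_iw_i$. Thus $\mathbb E_S\|\hat\theta\|^2\le e^{-t}$, and $\mathbb E_S\mathsf{Exc}_z\le2+2e^{-t}\,\mathbb E_z(1+s)$.
- If $n\ge e^t$, the same comparison gives $J(\hat\theta)\le1+2\Delta/n$. Thus $\mathbb E_S\mathsf{Exc}_z\le1+2\delta(z)$.
- If $n\ge e^{3t}$ and $\|\theta^*\|\le d^2$, comparison with $\theta^*$ gives $\mathbb E_S\mathsf{Exc}_z\le d^4e^{-t}+2\delta(z)$.

Since $\theta^{*\top}M_z\theta^*\le1$, we have $\|\theta^*\|^2\le\operatorname{tr}M_z^{-1}$. Lemma A.1 and Markov's inequality give $\Pr(\|\theta^*\|>d^2)\le3/(\lambda d^2)$. Averaging the three estimates over $z$ yields

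$$
\mathbb E_S\mathsf{Exc}\le2\,T(\ln m-3t)+\frac3{\lambda d^2}+O(1/d).
$$

Finally, Lemma B.1 gives

$$
T(\ln m-3t)\le T(\ln m_-+t)\le r(m_-)+2d^{-1/3}+e^{-t/4}.\qquad∎
$$

### C.4 Proof of Theorem 2

The function $g_z^0(x)=\|x\|^2-\|x-z\|^2+\sigma^2d$ is affine, and $f-g^0_z=\sigma^2d(s-1)$. By (2), $\mathsf{MNF}(f,g^0)=2\sigma^4d$.

**Distance to the sample.** We use the standard entropy bound for quantization. Let $a=\mathbb E\min_is_i$, where the expectation is over $Z$; it is positive and finite. Let $q'$ be the density of the uniform mixture of the laws $\mathcal N(x_i,a\sigma^2I)$. Keeping only the nearest component of this mixture,

$$
-\mathbb E\ln q(Z)\le-\mathbb E\ln q'(Z)\le\ln m+\frac d2\ln(2\pi ea\sigma^2).
$$

Therefore $I(X;Z)\le\ln m+\frac d2\ln a$, that is, $\sqrt a\ge(m^*/m)^{1/d}$.

**The cost of anchoring.** Put $h_z=(g_z-g_z^0)/(\sigma^2d)$. At an anchor point $x_i$ we have $h_z(x_i)\ge s_i-1$. Lemma A.1 gives $\ell_z(x_i)\le(d/\lambda)(\sqrt{s_i}+1+\|\bar u\|)^2$. If $s_i\ge1$, it follows that

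$$
(\mathbb E_zh_z^2)^{1/2}\ge\sqrt{\frac\lambda d}\;\frac{s_i-1}{\sqrt{s_i}+1+\|\bar u\|}\ge\sqrt{\frac\lambda d}\,\big(\sqrt{s_i}-1-\|\bar u\|\big).
$$

The inequality between the outer expressions is trivial if $s_i<1$. So for every $z$,

$$
\min_i\sqrt{s_i}\le\sqrt{d/\lambda}\,(\mathbb E_zh_z^2)^{1/2}+1+\|\bar u\| .
$$

Taking $L^2$ norms over $Z$ gives $(\mathbb E\,h_Z(X)^2)^{1/2}\ge\sqrt{\lambda/d}\,(\sqrt a-2)$. By the triangle inequality,

$$
\sqrt{\frac{\mathsf{MNF}(f,g)}{2\sigma^4d}}\ge\sqrt{\lambda/2}\,(\sqrt a-2)-1\ge\sqrt{\lambda/2}\,(m^*/m)^{1/d}-3.\qquad∎
$$

### C.5 Proof of Proposition 6.1

Given $Z=z$, the law of $X$ is $\mathcal N(\mu,vI)$ with $\mu=(1-v)z$. In this proof, take

$$
\psi(x)=\big(1,\ x/\sqrt d\big),\qquad \chi(x)=\big(1,\ x/\sqrt d,\ \|x\|^2/d\big).
$$

Let $\Gamma$ be a $(d+1)\times(d+2)$ matrix of independent standard Gaussians. The field $F(x)=\psi(x)^\top\Gamma\chi(x)$ is a cubic polynomial, with $\varsigma=\|\psi\|\,\|\chi\|\ge1$. Define

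$$
b_z=\big((1+\eta)\sigma^2-\|z\|^2/d,\ \ 2z/\sqrt d,\ \ -1\big),\qquad V=\Gamma b_z .
$$

Then $\operatorname{Cov}(V)=\|b_z\|^2I$ and $\mathbb E[VF(x)]=Q\psi(x)$, where $Q=b_z^\top\chi(x)=\sigma^2(1+\eta-s)$. Lemma 4.1 therefore applies at every $z\in\Omega$.

By Lemma B.2 and (4), $\Pr(Z\in\Omega)\to1$ uniformly in $S$. Also $s\to1$ in $L^2$ and $\varsigma(X)\to\sqrt6$ in probability. Thus $\mathbf 1_\Omega Q/\varsigma\to\eta\sigma^2/\sqrt6$ in $L^2$. Since $\ell/(d+1)$ has mean one and bounded $L^2$ norm,

$$
\mathbb E[\mathbf 1_\Omega\,\ell Q/\varsigma]=(d+1)\big(\eta\sigma^2/\sqrt6+o(1)\big).
$$

In this basis, block inversion gives $\operatorname{tr}M_z^{-1}=1+(\|\mu\|^2+d^2)/v$. Hence $\mathbb E[\|b_Z\|^2\operatorname{tr}M_Z^{-1}]=O(d^2)$. Integrating Lemma 4.1 as in (5) gives $\mathbb E_F\mathsf{Exc}\ge c$, uniformly in $S$. Averaging over $S$ yields a fixed $f$ as claimed.

For the unrestricted explainer, choose a sign of a polynomial of degree at most three, $\hat f$, that agrees with the labels. Output the optimal explanations of $\hat f$. Projection is a contraction, so $\mathsf{Exc}\le4\Pr(f(X)\ne\hat f(X))$. A consistent hypothesis from a class of VC dimension $k$ has expected error $O(k\log(2m)/m)$ (Blumer et al., 1989), and here $k\le\binom{d+3}3$. ∎

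### C.6 Proof of Theorem 3

**Reduction to a quadratic.** Keep $\mu=(1-v)z$, so that $\mu\sim\mathcal N(0,(1-v)I)$ at a random source point. Let $f_0(x)=\|x\|^2$ and

$$
g_z^0(x)=2\mu^\top x-\|\mu\|^2+vd,\qquad h_z=g_z-g_z^0 .
$$

Under $\mathbb E_z$, the residual $f_0-g_z^0=\|x-\mu\|^2-vd$ is orthogonal to all affine functions. Hence

$$
\mathsf{MNF}(f_0,g)=2v^2d+\mathbb E\,h_Z(X)^2.\tag{7}
$$

The chi-squared tail bound gives $\mathbb E(f-f_0)^2\le2d^2e^{-d^{1/3}/8}\to0$. So replacing $f_0$ by $f$ changes $\sqrt{\mathsf{MNF}}$ by $o(1)$, uniformly in $g$. In particular, $\mathsf{MNF}^*(f)=(2v^2+o(1))d$.

**Angles to the sample.** Fix $\omega'\in(v,\omega)$, put $\gamma=\sqrt{1-\omega'}$, and let $\kappa'$ be the value of $\kappa$ at $\omega'$. For a uniform unit vector $\zeta$, the variable $\zeta_1^2+\zeta_2^2$ has the $\mathrm{Beta}(1,(d-2)/2)$ law. Thus $\Pr(\zeta_1>\gamma)\le(\omega')^{(d-2)/2}$. By a union bound, with probability tending to one over $Z$,

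$$
\mu^\top x_i\le\gamma\|\mu\|\,\|x_i\|\ \text{ for all }i,\qquad \|\mu\|^2=(1-v+o(1))d .
$$

**The cost of anchoring.** Fix such a source point and an anchor point $x_i$. Put

$$
R=\sqrt{f(x_i)},\qquad K=R^2-2\mu^\top x_i+\|\mu\|^2 .
$$

Since $R\ge\|x_i\|$, we have both $K\ge\|x_i-\mu\|^2$ and $K\ge R^2-2\gamma R\|\mu\|+\|\mu\|^2$. The last expression increases in $R$ for $R\ge\gamma\|\mu\|$, and $R\ge(1-o(1))\sqrt d$. Therefore

$$
K/d\ge2-v-2\gamma\sqrt{1-v}-o(1)=v+\kappa'-o(1).
$$

Anchoring gives $h_z(x_i)\ge K-vd$, while $\ell_z(x_i)=1+\|x_i-\mu\|^2/v\le1+K/v$. By Lemma A.1,

$$
\mathbb E_zh_z^2\ge\frac{(K-vd)^2}{1+K/v}\ge d\Big(\frac{v\kappa'^2}{v+\kappa'}-o(1)\Big),
$$

because the middle expression increases in $K$ for $K\ge vd$. Substitute into (7), divide by $\mathsf{MNF}^*(f)$, and let $\omega'\uparrow\omega$. This proves the lower bound.

**Attainment.** Draw $\lfloor\omega^{-d/2}\rfloor$ points i.i.d., and let $x_j$ make the smallest angle with $\mu$. For fixed $\gamma\in(0,1)$, the density of $\zeta_1$, which is proportional to $(1-\zeta_1^2)^{(d-3)/2}$, gives $\Pr(\zeta_1>\gamma)=(1-\gamma^2)^{d/2}e^{o(d)}$. So the cosine of the smallest angle tends to $\sqrt{1-\omega}$ in probability. Norms are independent of directions, so $\|x_j\|^2$ is $\chi_d^2$. With $K$ now evaluated at $x_j$, both $K/d$ and $\|x_j-\mu\|^2/d$ tend to $v+\kappa$ in probability.

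By the equality case in Lemma A.1, we can choose $h_z$ with

$$
h_z(x_j)=(K-vd)_+,\qquad \mathbb E_zh_z^2=(K-vd)_+^2/\ell_z(x_j).
$$

The system $g^0+h$ is anchored, and $\mathbb E_zh_z^2/d\to v\kappa^2/(v+\kappa)$ in probability. Since $K=\|x_j-\mu\|^2+(f-f_0)(x_j)$, we also have

$$
\mathbb E_zh_z^2\le2v\|x_j-\mu\|^2+2(f-f_0)(x_j)^2 .
$$

After division by $d$, the first term is bounded in $L^2$ and the second tends to zero in $L^1$. The convergence therefore holds in mean, and (7) gives the claimed ratio. ∎
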